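\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Hb}{\mathbb{H}}
\newcommand{\Vb}{\mathbb{V}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Db}{\mathbb{D}}
\newcommand{\Zb}{\mathbb{Z}}
\newcommand{\Bb}{\mathbb{B}}
\newcommand{\Sb}{\mathbb{S}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\spr}{spr}
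\DeclareMathOperator{\re}{Re}

\title[A limit on the decay rate under error feedback]{A limit on the decay rate under time-invariant error feedback for the 2D and 3D Navier--Stokes equations with memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Akram, Bag and Mohan stabilize all small steady states of the Navier--Stokes equations with memory kernel $\kappa e^{-\lambda t}$, at any rate below $\lambda$, by a single feedback law acting on the velocity error. We study how far the rate and the size of the steady states can be increased together. We allow every linear time-invariant law that sees only this error, together with nonlinear corrections of at least second order. Suppose that one such law makes velocity and memory converge at rate $\nu$, also under small decaying disturbances, for all steady states in an $H^2$ ball of radius $R$. We prove that $\nu\le\lambda+\kappa/(r_\Omega R)$, where $r_\Omega>0$ depends only on the domain. This holds for every gain and every control region. If the control acts on the whole domain and $R\to\infty$, the excess over $\lambda$ is attained within a factor two, and a companion bound for steady states along a ray is attained with its exact constant. For any control region, every rate between $\lambda$ and $\lambda+\kappa/\eta$, where $\eta$ is the viscosity, is reached on a small enough ball.
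\end{abstract}

\maketitle

\noindent\textbf{Keywords.} Navier--Stokes equations with memory; Simultaneous stabilization; Optimal decay rate; Spectral Schwarz lemma.\\[2mm]
\noindent\textbf{MSC Classification (2020).} 35Q30 $\cdot$ 93D15 $\cdot$ 93D21 $\cdot$ 76A10

\section{Introduction}

A viscoelastic liquid responds to its past velocity as well as to its present one. The Oldroyd fluid of order one models this by adding to the Navier--Stokes equations a viscous term with an exponentially fading kernel. A feedback law for such a fluid is most convenient when it need not be redesigned each time the target flow changes. This article measures what that convenience costs in decay rate.

\subsection{Model problem and formulation}
Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded connected domain of class $C^2$, let $\Oc\subset\Omega$ be open and nonempty, and let $\eta,\kappa,\lambda>0$. We consider
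\begin{equation}\label{eq:model}
\left\{\begin{aligned}
&y_t-\eta\Delta y+(y\cdot\nabla)y+\nabla p-\kappa\int_0^te^{-\lambda(t-\tau)}\Delta y(\tau)\,d\tau=f_\infty+\chi_\Oc u+g,\\
&\nabla\cdot y=0,\qquad y|_{\partial\Omega}=0,\qquad y(0)=y_0,
\end{aligned}\right.
\end{equation}
where $f_\infty$ is a stationary force, $u$ is the control and $g$ is a small disturbance.

Let $\Hb$ and $\Vb$ be the usual solenoidal subspaces of $L^2(\Omega)^d$ and $H^1_0(\Omega)^d$, with norms $|\cdot|$ and $\|v\|_\Vb=|\nabla v|$. Let $\Pb$ be the Leray projection, and let $A=-\Pb\Delta$ be the Stokes operator on $D(A)=H^2(\Omega)^d\cap\Vb$, normed by $|Av|$. We write
\[
B(a,b)=\Pb[(a\cdot\nabla)b],\qquad L_Uz=B(U,z)+B(z,U),\qquad \Bc u=\Pb(\chi_\Oc u),\qquad \nu_0=\lambda+\frac\kappa\eta .
\]
Each $U\in D(A)$ is a steady state for the force $f_\infty=(\eta+\kappa/\lambda)AU+B(U,U)$. Given $U$, set
\[
z=y-U,\qquad w(t)=\int_0^te^{-\lambda(t-\tau)}z(\tau)\,d\tau,\qquad \wt w(t)=w(t)-\lambda^{-1}e^{-\lambda t}U .
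\]
Thus $\wt w$ is the memory $\int_0^te^{-\lambda(t-\tau)}y\,d\tau$ minus its steady value $U/\lambda$. Taking $g$ with values in $\Hb$, we can write \eqref{eq:model} as
\begin{equation}\label{eq:err}
z'+\eta Az+\kappa A\wt w+L_Uz+B(z,z)=\Bc u+g,\qquad z(0)=z_0:=y_0-U .
\end{equation}

\begin{Definition}\label{def:fb}
An \emph{error feedback} is a law $u=\Kc z+\Nc(z,w)$ of the following kind.
\begin{itemize}
\item[(a)] $\Kc$ is given on the Laplace side by $\wh{\Kc z}(s)=\wh K(s)\wh z(s)$. Here $\wh K$ is bounded and holomorphic on some right half-plane, takes values in $\Lc(\Hb,L^2(\Oc)^d)$, and is real for real $s$.
\item[(b)] $\Nc:\Vb\times\Vb\to L^2(\Oc)^d$ vanishes at $0$, and $\|\Nc(a)-\Nc(b)\|\le C(\|a\|+\|b\|)\|a-b\|$ on each bounded set.
\end{itemize}
\end{Definition}

The operator $\Kc$ is causal, commutes with delays, and is bounded on $L^2(0,T)$ for every $T$. The class contains all static laws $K_1z+K_2w$ with bounded $K_1,K_2$, laws with delays, and all finite-dimensional linear compensators, stable or not. The term $\Nc$ covers polynomial corrections such as those obtained by expanding a Hamilton--Jacobi--Bellman equation \cite{TBR}.

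Let $L^2_\nu$ and $\Db_\nu$ be the spaces of functions $z$ for which $e^{\nu t}z$ belongs to $L^2(0,\infty;\Hb)$ and to $L^2(0,\infty;D(A))\cap H^1(0,\infty;\Hb)$, respectively. Elements of $\Db_\nu$ satisfy $\|z(t)\|_\Vb\le Ce^{-\nu t}\|z\|_{\Db_\nu}$.

\begin{Definition}\label{def:stab}
An error feedback \emph{stabilizes $U$ at rate $\nu>0$} if there are $\varepsilon,M>0$, possibly depending on $U$, such that for $\|z_0\|_\Vb+\|g\|_{L^2_\nu}\le\varepsilon$ the closed loop \eqref{eq:err} has a global strong solution with
\[
\|z\|_{\Db_\nu}+\|A\wt w\|_{L^2_\nu}\le M .
\]
For $\mathcal U\subset D(A)$, we let $\nu^*(\mathcal U)$ be the supremum of the rates at which one error feedback stabilizes every $U\in\mathcal U$, with $\sup\emptyset=0$.
\end{Definition}

So the whole state, velocity and memory, is required to converge. By \eqref{eq:err}, it is equivalent to bound $z$ in $\Db_\nu$ and the effective control $\Bc u$ in $L^2_\nu$.

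\subsection{Literature survey and motivations}
Akram, Bag and Mohan \cite{ABM} build a Riccati feedback $u=K_1z+K_2w$ for the \emph{principal system}, obtained from \eqref{eq:err} by dropping $B(z,z)$ and all terms containing $U$. They then use this one law for all small steady states, and obtain every rate $\nu<\lambda$ \cite[Theorem 3.3]{ABM}. Their statement has $g=0$ and $w$ in place of $\wt w$. For $\nu<\lambda$ the two memory variables are interchangeable, and their linear estimate \cite[Theorem 3.1]{ABM} admits a force, so their argument gives stabilization in the sense of Definition \ref{def:stab}. At rest they reach every $\nu<\nu_0$, and they attribute the smaller value $\lambda$ to one of their estimates \cite[Remark 3.6]{ABM}. This raises the question whether $\lambda$ has an intrinsic meaning.

Earlier stabilization results for equations with exponential memory include \cite{AM,DMM,Mun}. In \cite{AM,DMM}, and in the recent work \cite{SN} on a heat equation with advection, the limiting rate is the accumulation point of the spectrum, which here is $-\nu_0$. Failure of null controllability for linear viscoelastic flows is proved in \cite{FMS,MMR}. Without memory, a law designed for a given two-dimensional steady flow can achieve any rate, with the quantitative bounds of \cite{XXZ}. Closest to our question, Khan, Mahajan and Rodrigues \cite{KMR} stabilize linear parabolic equations with memory by an explicit feedback. Their simulations suggest that this feedback does not beat the rate of the kernel. We know of no earlier bound below $\nu_0$ that holds for all feedback gains.

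Our method comes from robust control. Tannenbaum \cite{Tan} found the optimal gain margin of a scalar plant by mapping a slit plane onto the disc and using Nevanlinna--Pick interpolation; see also \cite{KT}. Interpolation for the spectral radius is developed in \cite{BFT}, and the spectral Schwarz lemma is due to Globevnik \cite{Glo}, resting on a theorem of Vesentini \cite{Ves}. Prescribing the closed loop first and recovering the controller afterwards is the classical device of \cite{YJB}. For recent limits on robust stabilization in finite dimensions, see \cite{SHW}.

\subsection{Contributions, Methodology, and Novelty}
The operator $X_U=L_UA^{-1}$ is compact on $\Hb$. Writing $\spr$ for the spectral radius, we set
\[
r(U)=\spr X_U,\qquad r_\Omega=\sup_{|AU|\le1}r(U).
\]
Thus $r(U)$ is the largest modulus of a complex viscosity $\mu$ for which $\mu Av+L_Uv=0$ has a nonzero solution. We show that $r(U)>0$ for every $U\ne0$ (Proposition \ref{prop:pos}), so $0<r_\Omega<\infty$. For $R>0$ and $|AW|=1$, consider the families
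\[
\Bb_R=\{U:|AU|\le R\},\qquad \Sb_R(W)=\Bb_1\cup\{tW:0\le t\le R\}.
\]

Our main result (Theorem \ref{th:main}) is that, for every control region and every $R>0$,
\begin{equation}\label{eq:upper}
\nu^*(\Bb_R)\le\lambda+\kappa\min\Big\{\frac1\eta,\frac1{r_\Omega R}\Big\},\qquad
\nu^*(\Sb_R(W))\le\lambda+\frac{2\kappa}{r(W)R}.
\end{equation}
Hence, for any rate $\nu>\lambda$, no choice of error feedback can remove the smallness assumption of \cite{ABM}. The admissible radius is at most $\kappa/(r_\Omega(\nu-\lambda))$.

When $\Oc=\Omega$, these bounds are sharp in the following sense (Theorem \ref{th:large}):
\begin{equation}\label{eq:sharp}
\liminf_{R\to\infty}R\big(\nu^*(\Bb_R)-\lambda\big)\ge\frac{\kappa}{2r_\Omega},\qquad
\lim_{R\to\infty}R\big(\nu^*(\Sb_R(W))-\lambda\big)=\frac{2\kappa}{r(W)}.
\end{equation}
At the other end, $\nu^*(\Bb_R)\to\nu_0$ as $R\to0$ for every $\Oc$ (Theorem \ref{th:small}). So the rate $\lambda$ of \cite{ABM} can be improved on small balls, while with distributed control it is exactly the limiting rate on large ones. All these statements concern the nonlinear equation in two and three dimensions.

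The mechanism is as follows. At the Laplace frequency $s$ the fluid has viscosity $\eta+\kappa/(s+\lambda)$, which is infinite at $s=-\lambda$. The closed-loop response $G(s)$ of the principal system therefore vanishes there. Since the memory starts empty, a rate above $\lambda$ also forces $G'(-\lambda)=\kappa^{-1}A^{-1}$, whatever the feedback. On the other hand, stability along the segment from $0$ to $U$ keeps the spectrum of $L_UG(s)$ off a slit throughout the half-plane $\re s>-\nu$. An operator form of Koebe's theorem then limits the distance from $-\lambda$ to the edge of this half-plane. The new ingredients are these two interpolation conditions and the passage, in both directions, between transfer functions and the nonlinear flow near a large steady state.

\subsection{Organization}
Section \ref{sec:PS} treats the principal system and constructs the feedback laws. Section \ref{sec:FS} proves \eqref{eq:upper} and then its sharpness. The positivity of $r(U)$ is proved in Appendix \ref{app}.

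\section{Principal System}\label{sec:PS}

Spaces are complexified when Laplace transforms are used, and $\C_\nu=\{s:\re s>-\nu\}$. The symbol of the principal system is
\[
P(s)=s+m(s)A,\qquad m(s)=\eta+\frac{\kappa}{s+\lambda}=\eta\,\frac{s+\nu_0}{s+\lambda}.
\]

\subsection{Spectral analysis}
Let $0<\sigma_1\le\sigma_2\le\cdots$ be the eigenvalues of $A$. Let $\Pi=\Pi_n$ be the orthogonal projection onto the first $n$ eigenfunctions, and let $\Pi^\perp=I-\Pi$.

\begin{Lemma}\label{lem:high}
Fix $\bar\nu\in(\lambda,\nu_0)$. There are $n_0$ and $C$ such that, for $j>n_0$ and $\re s\ge-\bar\nu$,
\begin{equation}\label{eq:high0}
\frac1{|s+m(s)\sigma_j|}\le\frac{C|s+\lambda|}{(1+|s|)(|s|+\sigma_j)} .
\end{equation}
Hence, for $n\ge n_0$, $P(s)^{-1}\Pi^\perp$ is holomorphic near this half-plane, and
\begin{equation}\label{eq:high}
\|A^\theta P(s)^{-1}\Pi^\perp\|\le C\frac{|s+\lambda|}{1+|s|}\,(|s|+\sigma_{n+1})^{\theta-1},\qquad 0\le\theta\le1 .
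\end{equation}
\end{Lemma}

\begin{proof}
We have $(s+\lambda)(s+m(s)\sigma_j)=s^2+(\lambda+\eta\sigma_j)s+\eta\nu_0\sigma_j$. For large $j$ the roots $\mu_j^\pm$ are real, with $\mu_j^+\to-\nu_0$ and $\mu_j^-/\sigma_j\to-\eta$. On the half-plane this gives $|s-\mu_j^+|\ge c(1+|s|)$ and $|s-\mu_j^-|\ge c(|s|+\sigma_j)$.
\end{proof}

\begin{Lemma}\label{lem:node}
Let $G$ and $Y$ be holomorphic near $-\lambda$, with values in $\Lc(\Hb,D(A))$ and $\Lc(\Hb)$. If $P(s)G(s)=I+Y(s)$ for $s\ne-\lambda$, then
\[
G(-\lambda)=0,\qquad \kappa AG'(-\lambda)=I+Y(-\lambda).
\]
\end{Lemma}

\begin{proof}
Compare the first two Taylor coefficients at $-\lambda$ in
\[
[(s+\lambda)(s+\eta A)+\kappa A]G(s)=(s+\lambda)(I+Y(s)).\qedhere
\]
\end{proof}

\subsection{Stabilizability}
Fix $\lambda<\nu\le\bar\nu<\nu_0$ and $n\ge n_0$. A nonzero element of $\Pi\Hb$ is real analytic in the connected set $\Omega$, so it does not vanish identically on $\Oc$. Therefore $\Pi\Bc$ maps onto $\Pi\Hb$, and there is a linear map $J:\Pi\Hb\to L^2(\Oc)^d$ with $\Pi\Bc J=I$. If $\Oc=\Omega$, we let $J$ be the inclusion.

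Call a real rational function $\Gamma(s)\in\Lc(\Pi\Hb)$ \emph{admissible} if it has no pole in $\overline{\C_\nu}$ and
\[
\Gamma(-\lambda)=0,\qquad \Gamma'(-\lambda)=\kappa^{-1}A^{-1}\Pi,\qquad \Gamma(s)=s^{-1}\Pi+O(s^{-2})\quad\text{as }s\to\infty .
\]

\begin{Proposition}\label{prop:design}
Let $\Gamma$ be admissible. Then $\wh K(s)=J\big(P(s)-\Gamma(s)^{-1}\big)\Pi$ defines a linear error feedback. The functions
\[
Y=\Bc J(P\Gamma-I)\Pi,\qquad G=\Gamma\Pi+P^{-1}\Pi^\perp(I+Y)
\]
are holomorphic near $\overline{\C_\nu}$ and satisfy $PG=I+Y$ and $Y=\Bc\wh KG$. On $\overline{\C_\nu}$,
\begin{equation}\label{eq:GY}
\|Y(s)\|\le\frac{C|s+\lambda|}{(1+|s|)^2},\qquad
\|A^\theta G(s)\|\le\frac{C|s+\lambda|}{(1+|s|)^{2-\theta}},\qquad0\le\theta\le1 .
\end{equation}
Moreover, $z_0\mapsto AG(\cdot)z_0$ is bounded from $\Vb$ into the Hardy space $\mathcal H^2(\C_\nu;\Hb)$.
\end{Proposition}

\begin{proof}
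On $\Pi\Hb$, both $P(s)$ and $\Gamma(s)^{-1}$ equal $s+O(1)$ at infinity. So $\wh K$ is rational and bounded on a right half-plane. The two identities follow from $\Pi G=\Gamma\Pi$ and $\Pi Y=(P\Gamma-I)\Pi$.

The conditions on $\Gamma$ show that $(P\Gamma-I)\Pi$ vanishes at $-\lambda$ and at infinity. This gives the bound on $Y$, and the bound on $G$ follows from \eqref{eq:high}.

Finally, apart from $AP^{-1}\Pi^\perp z_0$, all terms of $AGz_0$ are $O(|z_0|/(1+|s|))$. For that term, expand $z_0$ in eigenfunctions and use \eqref{eq:high0} with $\int_{\mathbb R}\sigma_j^2(|\omega|+\sigma_j)^{-2}d\omega=2\sigma_j$.
\end{proof}

We shall use the following admissible functions. Put $\delta=\nu-\lambda$ and $\xi=(s+\lambda)/\delta$, so that $\overline{\C_\nu}$ becomes $\{\re\xi\ge-1\}$. For $\ell>1$ let
\[
\beta(\xi)=\frac{2\xi}{\xi+2}\Big(\frac{\ell}{\xi+\ell}\Big)^2,\qquad b=2\Big(\frac\ell{\ell-1}\Big)^2 .
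\]
Then $\beta(0)=0$, $\beta'(0)=1$, $\beta=O(\xi^{-2})$ at infinity, and $|\beta|\le b$ for $\re\xi\ge-1$. Let $\Phi_n(\zeta)$ be a real rational operator function that commutes with $\Pi$, has no pole in $|\zeta|\le b$, and equals $I$ at $0$. For any $a\ge2\delta$, the function
\begin{equation}\label{eq:Gamma}
\Gamma=\Gamma_*+\frac{(s+\lambda)^2}{(s+\lambda+a)^3}\,\Pi,\qquad
\Gamma_*(s)=\frac\delta\kappa\,\beta(\xi)\,A^{-1}\Pi\,\Phi_n(\beta(\xi)),
\end{equation}
is admissible.

\section{Full System}\label{sec:FS}

Let $\Eb=D(A^{5/8})$, and let $\Zb_\nu$ be the space of $z$ with $e^{\nu t}z\in L^4(0,\infty;\Eb)$. Interpolation gives $\Eb\subset H^{5/4}(\Omega)^d$ and $\Db_\nu\subset\Zb_\nu$. From $H^{5/4}\subset L^{12}$ and $H^{1/4}\subset L^{12/5}$ we obtain
\begin{equation}\label{eq:bil}
|B(a,b)|\le C_B\|a\|_\Eb\|b\|_\Eb,\qquad \|B(a,b)\|_{L^2_\nu}\le C_B\|a\|_{\Zb_\nu}\|b\|_{\Zb_\nu}.
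\end{equation}
In particular, $X_U$ is compact and depends continuously on $U\in\Eb$. Since $\Bb_1$ is compact in $\Eb$, the set $\{X_U:U\in\Bb_1\}$ is compact in $\Lc(\Hb)$. We also have $\|X_U\Pi^\perp\|\le C|AU|\,\sigma_{n+1}^{-3/8}$.

Strong solutions of the closed loop, and of its linearization, are unique on every finite interval. To see this, test the equation for a difference $\zeta$ with $A\zeta$. The memory term has a nonnegative time integral. The convective terms are handled by \eqref{eq:bil} and $\|\zeta\|_\Eb\le\|\zeta\|_\Vb^{3/4}|A\zeta|^{1/4}$. The difference of the controls is bounded in $L^2(0,t)$ by $C\|\zeta\|_{L^2(0,t;\Vb)}$. Gronwall's lemma then gives $\zeta=0$.

For an error feedback we write
\[
T_U(s)=P(s)+L_U-\Bc\wh K(s):D(A)\to\Hb .
\]
This operator is invertible for large real $s$, because $\|(L_U-\Bc\wh K(s))P(s)^{-1}\|\le Cs^{-3/8}$ there.

\subsection{Limitation on the decay rate}
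A large steady state is far from the initial state, whose memory is empty. We recover the linearized closed loop by disturbing the flow at a late time.

\begin{Lemma}\label{lem:lin}
Suppose that an error feedback stabilizes $U$ at rate $\nu>\lambda$. Then $T_U(s)^{-1}$ and $\Bc\wh K(s)T_U(s)^{-1}$ extend from large real $s$ to holomorphic functions
\[
G_U:\C_\nu\to\Lc(\Hb,D(A)),\qquad Y_U:\C_\nu\to\Lc(\Hb).
\]
\end{Lemma}

\begin{proof}
By \eqref{eq:err} and \eqref{eq:bil}, we may enlarge $M$ so that all the solutions in Definition \ref{def:stab} satisfy $\|z\|_{\Db_\nu}+\|\Bc u\|_{L^2_\nu}\le M$. Since $\nu>\lambda$, they also satisfy $\|w(t)\|_\Vb\le Ce^{-\lambda t}$ uniformly.

Let $\|g\|_{L^2_\nu}=1$. Put $g_T(t)=\varepsilon e^{-\nu T}g(t-T)$ for $t>T$ and $g_T(t)=0$ otherwise, so that $\|g_T\|_{L^2_\nu}=\varepsilon$. Let $(z_T,u_T)$ and $(z,u)$ be the solutions with $z_0=0$ and disturbances $g_T$ and $0$. By uniqueness they agree on $[0,T]$. The functions
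\[
\zeta_T=\varepsilon^{-1}e^{\nu T}(z_T-z)(T+\cdot),\qquad v_T=\varepsilon^{-1}e^{\nu T}\Bc(u_T-u)(T+\cdot)
\]
satisfy $\zeta_T(0)=0$ and $\|\zeta_T\|_{\Db_\nu}+\|v_T\|_{L^2_\nu}\le2M/\varepsilon$. By time invariance,
\begin{equation}\label{eq:shift}
\zeta_T'+\eta A\zeta_T+\kappa\int_0^te^{-\lambda(t-\tau)}A\zeta_T\,d\tau+L_U\zeta_T=v_T+g+e_T,\qquad v_T=\Bc\Kc\zeta_T+n_T .
\end{equation}
Here
\[
e_T=-B(z_T(T+\cdot),\zeta_T)-B(\zeta_T,z(T+\cdot))
\]
is $O(e^{-\nu T})$ in $L^2(0,\infty;\Hb)$, by \eqref{eq:bil}. The term $n_T$ is the rescaled difference of the two values of $\Bc\Nc$. By Definition \ref{def:fb}(b), it is $O(e^{-\lambda T})$ in the same space.

Take a weak limit along a sequence $T\to\infty$. We obtain a solution $(\zeta,v)$ of \eqref{eq:shift} without the terms $e_T$ and $n_T$, with $\zeta(0)=0$. By uniqueness it depends linearly on $g$, and for all $g\in L^2_\nu$,
\[
\|\zeta\|_{\Db_\nu}+\|v\|_{L^2_\nu}\le\frac{2M}\varepsilon\|g\|_{L^2_\nu}.
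\]
Now choose $g=e^{-(\nu+1)t}f$ with $f\in\Hb$, and define
\[
G_U(s)f=(s+\nu+1)\wh\zeta(s),\qquad Y_U(s)f=(s+\nu+1)\wh v(s).
\]
These operator functions are locally bounded and strongly holomorphic on $\C_\nu$, hence holomorphic. For large real $s$, the transformed equation reads $T_UG_U=I$ and $Y_U=\Bc\wh KG_U$.
\end{proof}

\begin{Lemma}\label{lem:interp}
Suppose that an error feedback stabilizes every element of a ball $\Bb_\rho$, $\rho>0$, at rate $\nu>\lambda$. Then $G=G_0$ and $Y=Y_0$ satisfy $PG=I+Y$ on $\C_\nu\setminus\{-\lambda\}$, and
\[
Y(-\lambda)=0,\qquad G(-\lambda)=0,\qquad G'(-\lambda)=\kappa^{-1}A^{-1}.
\]
\end{Lemma}

\begin{proof}
The identity $PG=I+Y$ holds for large real $s$, and hence everywhere by analytic continuation. By Lemma \ref{lem:node}, it remains to prove that $Y(-\lambda)=0$.

Let $U\in\Bb_\rho$, and let $z$ be the solution with $z_0=0$ and $g=0$. Put
\[
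v=\Bc u,\qquad k=\Bc\Nc(z,w),\qquad h=k-L_Uz-B(z,z).
\]
For large real $s$, equation \eqref{eq:err} gives $T_0\wh z=\frac{\kappa}{\lambda(s+\lambda)}AU+\wh h$ and $\wh v-\wh k=\Bc\wh K\wh z$. Therefore
\begin{equation}\label{eq:res}
\wh v(s)-\wh k(s)=Y(s)\Big(\frac{\kappa}{\lambda(s+\lambda)}AU+\wh h(s)\Big).
\end{equation}
Since $|k(t)|\le Ce^{-2\lambda t}$, the functions $v,k,h$ lie in $L^2_{\nu'}$ for $\lambda<\nu'<\min\{\nu,2\lambda\}$. Their transforms are thus holomorphic on $\C_{\nu'}$, and \eqref{eq:res} continues to $\C_{\nu'}\setminus\{-\lambda\}$. Taking the residue at $-\lambda$ gives $Y(-\lambda)AU=0$. As $U$ ranges over $\Bb_\rho$, the vectors $AU$ span $\Hb$.
\end{proof}

The next lemma is the spectral Schwarz lemma of \cite{Glo}, combined with a conformal map as in \cite{Tan}. Its proof uses Vesentini's theorem \cite{Ves}: if $F$ is holomorphic with values in a Banach algebra, then $\log\spr F$ is subharmonic or identically $-\infty$.

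\begin{Lemma}\label{lem:koebe}
Let $\nu>\lambda$, and let $X:\C_\nu\to\Lc(\Hb)$ be holomorphic with $X(-\lambda)=0$.
\begin{itemize}
\item[(a)] If the spectrum of every $X(s)$ avoids $(-\infty,-1]$, then $(\nu-\lambda)\spr X'(-\lambda)\le2$.
\item[(b)] If it also avoids $[1,\infty)$, then $(\nu-\lambda)\spr X'(-\lambda)\le1$.
\end{itemize}
\end{Lemma}

\begin{proof}
Let $\varphi$ be the inverse of $q\mapsto4q/(1-q)^2$ in case (a), and of $q\mapsto2q/(1+q^2)$ in case (b). It maps the slit plane conformally onto the unit disc, with $\varphi(0)=0$ and $\varphi'(0)=1/4$ or $1/2$, respectively. Let $s(q)$ be the inverse of $s\mapsto(s+\lambda)/(s+2\nu-\lambda)$. It maps the disc onto $\C_\nu$, with $s(0)=-\lambda$ and $s'(0)=2(\nu-\lambda)$.

By the holomorphic functional calculus, $F(q)=\varphi(X(s(q)))$ is holomorphic on the disc, with $F(0)=0$ and $\spr F(q)<1$. Apply the maximum principle to $\log\spr(F(q)/q)$ on $|q|\le\rho$ and let $\rho\to1$. This gives $\spr F'(0)\le1$. Finally, $F'(0)=2(\nu-\lambda)\varphi'(0)X'(-\lambda)$.
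\end{proof}

\begin{Theorem}\label{th:main}
Let $\Oc\subset\Omega$ be any nonempty open set. Suppose that an error feedback stabilizes every element of some ball $\Bb_\rho$, $\rho>0$, at rate $\nu>\lambda$. Then $\nu\le\nu_0$, and the following hold for every $U\in D(A)$.
\begin{itemize}
\item[(a)] If it also stabilizes $tU$ at rate $\nu$ for all $t\in[0,1]$, then $(\nu-\lambda)\,r(U)\le2\kappa$.
\item[(b)] If it does so for all $t\in[-1,1]$, then $(\nu-\lambda)\,r(U)\le\kappa$.
\end{itemize}
In particular, \eqref{eq:upper} holds.
\end{Theorem}

\begin{proof}
Let $G$ and $Y$ be as in Lemma \ref{lem:interp}, and put $X(s)=L_UG(s)$. Suppose that $tU$ is stabilized at rate $\nu$. For large real $s$,
\[
I+tX=T_{tU}T_0^{-1},\qquad I-tL_UG_{tU}=T_0T_{tU}^{-1},
\]
so these two operators are inverse to each other. By Lemma \ref{lem:lin}, both are holomorphic on $\C_\nu$, and so they remain inverse to each other there. Hence, for $t\ne0$, the number $-1/t$ is not in the spectrum of $X(s)$ for any $s\in\C_\nu$.

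By Lemma \ref{lem:interp}, $X(-\lambda)=0$ and $X'(-\lambda)=\kappa^{-1}X_U$. Lemma \ref{lem:koebe} now gives (a) and (b).

The bound $\nu\le\nu_0$ is the familiar obstruction from the accumulation point. The operator $G(s)$ is compact on $\Hb$. So is $Y(s)=\Bc\wh K(s)G(s)$ for large real $s$, and hence on all of $\C_\nu$, by analytic continuation modulo compact operators. If $\nu>\nu_0$, then $m(-\nu_0)=0$ gives $I=-\nu_0G(-\nu_0)-Y(-\nu_0)$, which is impossible.

For \eqref{eq:upper}, apply (b) to all $U\in\Bb_R$ and (a) to $U=RW$, and use $r(tU)=|t|\,r(U)$.
\end{proof}

\begin{Remark}
For a law $u=K_1z+K_2w$, the form used in \cite{ABM}, we have $\wh K(s)=K_1+K_2/(s+\lambda)$. Under the hypothesis of Lemma \ref{lem:interp}, we get $0=Y(-\lambda)=\kappa^{-1}\Bc K_2A^{-1}$. So if $\Bc K_2\ne0$, such a law cannot exceed the rate $\lambda$ on any ball, however small.
\end{Remark}

\subsection{Stabilizability and sharpness}
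We now use the laws of Proposition \ref{prop:design}. With the norms taken along the line $\re s=-\nu$, set
\[
\alpha_1=\big\|A^{5/8}G(s)\big\|_{L^4(\mathbb R;\Lc(\Hb))},\qquad
\alpha_2=\big\|(s+\lambda)^{-1}A^{5/8}G(s)\big\|_{L^{4/3}(\mathbb R;\Lc(\Hb))}.
\]
Both numbers are finite by \eqref{eq:GY}.

\begin{Proposition}\label{prop:crit}
Let $\wh K$ and $G$ be as in Proposition \ref{prop:design}, and let $U\in D(A)$. Suppose that $Z(s)=(I+L_UG(s))^{-1}$ exists on $\overline{\C_\nu}$, that $\|Z(s)\|\le C_0$ there, and that
\begin{equation}\label{eq:crit}
4C_BC_0^2\,\frac\kappa\lambda\,\alpha_1\alpha_2\,|AU|<1 .
\end{equation}
Then this feedback stabilizes $U$ at rate $\nu$.
\end{Proposition}

\begin{proof}
\emph{The linear problem.} Replace $g-B(z,z)$ in \eqref{eq:err} by a given $f\in L^2_\nu$. Since $T_UGZ=I$, the solution is given by
\begin{equation}\label{eq:sol}
\wh z=GZ\,\Theta,\qquad \wh{\Bc u}=YZ\,\Theta,\qquad \Theta(s)=z_0+\wh f(s)+\frac{\kappa}{\lambda(s+\lambda)}AU .
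\end{equation}
By \eqref{eq:GY}, the zeros of $G$ and $Y$ at $-\lambda$ cancel the pole of $\Theta$. For the term containing $z_0$, use $GZ=G-GZL_UG$ and the last assertion of Proposition \ref{prop:design}. It follows that $A\wh z$ and $\wh{\Bc u}$ belong to $\mathcal H^2(\C_\nu;\Hb)$. By the Paley--Wiener theorem, $Az$ and $\Bc u$ belong to $L^2_\nu$.

Lemma \ref{lem:node} and $Z(-\lambda)=I$ give $\wh z(-\lambda)=U/\lambda$. Hence
\[
\wt w(t)=-\int_t^\infty e^{\lambda(\tau-t)}z(\tau)\,d\tau,\qquad \|A\wt w\|_{L^2_\nu}\le\frac1{\nu-\lambda}\|Az\|_{L^2_\nu}.
\]
The equation now bounds $z'$, and we arrive at
\begin{equation}\label{eq:linest}
\|z\|_{\Db_\nu}+\|A\wt w\|_{L^2_\nu}\le C\big(\|z_0\|_\Vb+\|f\|_{L^2_\nu}+|AU|\big).
\end{equation}

\emph{The nonlinear problem.} Let $\Lambda f$ and $z^*$ be the contributions of $\wh f$ and of $AU$ to \eqref{eq:sol}. We apply the Hausdorff--Young inequality $\|h\|_{L^4}\le(2\pi)^{-3/4}\|\wh h\|_{L^{4/3}}$, valid for Hilbert-valued functions, on the line $\re s=-\nu$. With H\"older's inequality and Plancherel's theorem, it gives
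\[
\|\Lambda f\|_{\Zb_\nu}\le C_0\alpha_1\|f\|_{L^2_\nu},\qquad
\|z^*\|_{\Zb_\nu}\le C_0\frac\kappa\lambda\alpha_2|AU| .
\]
The closed loop is the equation $z=z^\circ-\Lambda B(z,z)$, where $z^\circ$ is the linear solution with $f=g$. By \eqref{eq:linest}, $\|z^\circ-z^*\|_{\Zb_\nu}\le C\varepsilon$. So \eqref{eq:crit} implies $4C_BC_0\alpha_1\|z^\circ\|_{\Zb_\nu}<1$ for small $\varepsilon$. By \eqref{eq:bil}, the map $z\mapsto z^\circ-\Lambda B(z,z)$ is then a contraction of the ball of radius $2\|z^\circ\|_{\Zb_\nu}$ in $\Zb_\nu$. For its fixed point, \eqref{eq:linest} with $f=g-B(z,z)$ gives the bound required in Definition \ref{def:stab}.
\end{proof}

\begin{Theorem}\label{th:small}
For every nonempty open $\Oc\subset\Omega$ and every $\nu\in(\lambda,\nu_0)$, there are $R>0$ and a linear error feedback of finite rank that stabilizes every $U\in\Bb_R$ at rate $\nu$. Consequently, $\nu^*(\Bb_R)\to\nu_0$ as $R\to0$.
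\end{Theorem}

\begin{proof}
Use \eqref{eq:Gamma} with $\bar\nu=\nu$, $n=n_0$, $\Phi_n=I$, $\ell=2$ and $a=2\delta$. By \eqref{eq:GY} and \eqref{eq:bil}, $\|L_UG(s)\|\le C|AU|$ on $\overline{\C_\nu}$. For small $|AU|$, Proposition \ref{prop:crit} therefore applies with $C_0=2$. The limit follows from this and \eqref{eq:upper}.
\end{proof}

\begin{Theorem}\label{th:large}
Let $\Oc=\Omega$, and consider either of the following cases:
\begin{itemize}
\item[(a)] $\mathcal U_R=\Bb_R$ and $0<c<1/(2r_\Omega)$;
\item[(b)] $\mathcal U_R=\Sb_R(W)$, where $|AW|=1$, and $0<c<2/r(W)$.
\end{itemize}
For all sufficiently large $R$, there is a linear error feedback of finite rank that stabilizes every $U\in\mathcal U_R$ at rate $\nu=\lambda+c\kappa/R$. Consequently, \eqref{eq:sharp} holds.
\end{Theorem}

\begin{proof}
Put $\delta=c\kappa/R$. Fix $\bar\nu\in(\lambda,\nu_0)$ and take $R$ so large that $\nu\le\bar\nu$. In this proof, the constants $C$, $C_0$ and $C_1$ do not depend on $R$, $n$ or $a$.

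\emph{Step 1: a limiting loop.} In case (a), choose $\ell$ so large that $cb\,r_\Omega<1$. Put $\mathcal W=\Bb_1$ and $\Phi=\Phi_n=I$.

In case (b), choose $\ell$ so large that $cb\,r(W)<4$. Put $\mathcal W=\{tW:0\le t\le1\}$ and
\[
\Phi(\zeta)=\big(I-\tfrac c4\zeta X_W\big)^{-2},\qquad \Phi_n(\zeta)=\big(I-\tfrac c4\zeta\,\Pi X_W\Pi\big)^{-2}.
\]
As $X_W$ is compact, $\Pi X_W\Pi\to X_W$ in norm. So for large $n$ the function $\Phi_n$ has no pole in $|\zeta|\le b$, and $\Phi_n\to\Phi$ uniformly there.

We claim that in both cases
\begin{equation}\label{eq:limloop}
I+c\zeta X_{W'}\Phi(\zeta)\quad\text{is invertible for all }|\zeta|\le b\text{ and }W'\in\mathcal W .
\end{equation}
In case (a), this holds because $\spr(c\zeta X_{W'})<1$. In case (b), write $W'=tW$ and $Q=\frac c4\zeta X_W$, so that $\spr Q<1$. The operator in \eqref{eq:limloop} equals
\[
(I-Q)^{-2}\big(Q^2+(4t-2)Q+I\big).
\]
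For $0\le t\le1$, both roots of $q^2+(4t-2)q+1$ lie on the unit circle, which proves the claim. The operators in \eqref{eq:limloop} form a compact set, so their inverses are bounded by some $C_1\ge1$.

\emph{Step 2: the actual loop.} Take $\Gamma$ from \eqref{eq:Gamma}. Since $\Oc=\Omega$, we have $\Pi^\perp Y=0$. Thus $G=\Gamma_*+\mathcal E$, where
\[
\mathcal E(s)=\frac{(s+\lambda)^2}{(s+\lambda+a)^3}\,\Pi+P(s)^{-1}\Pi^\perp .
\]
On $\overline{\C_\nu}$ we have $|s+\lambda+a|\ge C^{-1}(|s+\lambda|+a)$. Together with \eqref{eq:high}, this gives
\[
\|A^{5/8}\mathcal E(s)\|\le C|s+\lambda|\bigg(\frac{\sigma_n^{5/8}}{(|s+\lambda|+a)^2}+\frac1{(1+|s|)(|s|+\sigma_{n+1})^{3/8}}\bigg).
\]
For fixed $R$, choose first $n$ and then $a$ large. We can then make three quantities as small as we wish: the supremum of $\|A^{5/8}\mathcal E\|$ on $\overline{\C_\nu}$, and the contributions of $\mathcal E$ to $\alpha_1$ and to $\alpha_2$.

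Next, $\|A^{5/8}\Gamma_*(s)\|\le C\delta|\beta(\xi)|$, and $\xi=-1+i\omega/\delta$ at the point $s=-\nu+i\omega$. With the above choice of $n$ and $a$, we obtain
\begin{equation}\label{eq:alphas}
\sup_{\overline{\C_\nu}}\|A^{5/8}G\|\le C\delta,\qquad \alpha_1\le C\delta^{5/4},\qquad \alpha_2\le C\delta^{3/4}.
\end{equation}

Let $U=RW'$ with $W'\in\mathcal W$. Since $R\delta/\kappa=c$,
\[
L_UG=c\beta X_{W'}\Pi\,\Phi_n(\beta)+L_U\mathcal E .
\]
As $n\to\infty$, the first term tends to $c\beta X_{W'}\Phi(\beta)$, uniformly in $s$ and $W'$. The second is at most $CR\sup\|A^{5/8}\mathcal E\|$. Increasing $n$ and then $a$, we may assume that $L_UG$ is within $1/(2C_1)$ of $c\beta X_{W'}\Phi(\beta)$. By Step 1,
\[
\|(I+L_UG(s))^{-1}\|\le C_0:=2C_1\qquad\text{on }\overline{\C_\nu}.
\]
The same bound holds for $U\in\Bb_1$ when $R$ is large, since then $\|L_UG\|\le C\delta\le1/2$ by \eqref{eq:alphas}. So it holds for every $U\in\mathcal U_R$.

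\emph{Step 3: the nonlinear problem.} By \eqref{eq:alphas}, the left side of \eqref{eq:crit} is at most $C\delta^2R=O(1/R)$ on $\mathcal U_R$. For large $R$, Proposition \ref{prop:crit} therefore applies to every $U\in\mathcal U_R$.

Letting $c$ tend to its upper limit and using \eqref{eq:upper}, we obtain \eqref{eq:sharp}.
\end{proof}

\begin{Remark}
The loss in \eqref{eq:upper} comes from not knowing $U$. Let $\Oc=\Omega$, and let $\Kc$ be the law of Theorem \ref{th:small}. The control $u=L_Uz+B(z,z)+\Kc z$ cancels the convective terms, and \eqref{eq:sol} then holds with $Z=I$. It gives any prescribed rate $\nu\in(\lambda,\nu_0)$ for a steady state of any size.
\end{Remark}

\begin{Remark}
Theorem \ref{th:main} does not cover time-varying or adaptive laws, laws that measure $\wt w$, or convergence of the velocity alone. We also leave two questions open. The first is the exact constant for balls, which \eqref{eq:upper} and \eqref{eq:sharp} determine within a factor two. The second is whether a fixed small control region lowers $\nu^*(\Bb_R)$ further for large $R$. The bound \eqref{eq:upper} holds for such regions, but we have proved sharpness for large $R$ only when $\Oc=\Omega$.
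\end{Remark}

\appendix
\section{Positivity of the Spectral Radius}\label{app}

Let $\mathfrak S_p$ denote the Schatten classes. We use Matsaev's theorem \cite[Chapter III, \S6]{GK}: if $T$ is a compact operator on a Hilbert space, $\spr T=0$, and $T+T^*\in\mathfrak S_p$ with $1<p<\infty$, then $T\in\mathfrak S_p$.

\begin{Proposition}\label{prop:pos}
For every nonzero $U\in D(A)$, we have $r(U)>0$.
\end{Proposition}

\begin{proof}
The field $U$ is continuous on $\overline\Omega$ and $\nabla U\in L^6$, so $L_U:\Vb\to\Hb$ is bounded. Hence $T=A^{-1}L_U$ is compact on $\Vb$, and $\spr T=r(U)$. Write $T=S+Q$, where
\[
Sv=A^{-1}B(U,v),\qquad Qv=A^{-1}B(v,U).
\]
The operator $S$ is skew-adjoint on $\Vb$. For $Q$ we have
\[
|(Qv,v')_\Vb|\le\|\nabla U\|_{L^6}\|v\|_{L^{12/5}}\|v'\|_{L^{12/5}}\le C\|A^{-3/8}v\|_\Vb\|A^{-3/8}v'\|_\Vb ,
\]
so $Q=A^{-3/8}Q_0A^{-3/8}$ with $Q_0$ bounded. Comparison with the Dirichlet Laplacian gives $\sigma_j\ge cj^{2/d}$. Thus $A^{-3/8}\in\mathfrak S_{2d}$ and $Q\in\mathfrak S_d$. If $r(U)=0$, then Matsaev's theorem gives $S\in\mathfrak S_d$. We show that this is false.

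Choose $x_0\in\Omega$ with $e=U(x_0)\ne0$, and a nonzero real solenoidal field $\phi\in C_c^\infty((0,1)^d)^d$. Then $\psi=(e\cdot\nabla)\phi$ is nonzero and solenoidal. Fix a small cube around $x_0$ and divide it into cubes $x_j+(0,h)^d$, whose number is comparable to $h^{-d}$. Let $\phi_j$ and $\psi_j$ be $\phi((x-x_j)/h)$ and $\psi((x-x_j)/h)$, normalized in $\Vb$. Each of these two families is orthonormal. If the fixed cube is small enough, the continuity of $U$ gives
\[
(S\phi_j,\psi_j)_\Vb=\int_\Omega(U\cdot\nabla)\phi_j\cdot\psi_j\,dx\ge ch .
\]
Hence $\sum_j|(S\phi_j,\psi_j)_\Vb|^d$ stays bounded away from $0$ as $h\to0$.

On the other hand, this sum tends to $0$ for every operator in $\mathfrak S_d$. For a rank-one operator $(\cdot,v)_\Vb\,v'$, Bessel's inequality bounds it by $\|v'\|_\Vb^d\max_j|(\phi_j,v)_\Vb|^d$. This tends to $0$ because the supports of the $\phi_j$ shrink. For a general operator, the $d$-th root of the sum is at most its $\mathfrak S_d$ norm, and the finite-rank operators are dense in $\mathfrak S_d$. Therefore $S\notin\mathfrak S_d$.
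\end{proof}

\begin{thebibliography}{99}
\bibitem{ABM} W. Akram, M. Bag and M. T. Mohan, \emph{Stabilizability of 2D and 3D Navier--Stokes equations with memory around a non-constant steady state}, arXiv:2502.00517 (2025).
\bibitem{AM} W. Akram and D. Mitra, \emph{Local stabilization of viscous Burgers equation with memory}, Evol. Equ. Control Theory \textbf{11} (2022), 939--973.
\bibitem{BFT} H. Bercovici, C. Foias and A. Tannenbaum, \emph{A spectral commutant lifting theorem}, Trans. Amer. Math. Soc. \textbf{325} (1991), 741--763.
\bibitem{DMM} S. Dharmatti, U. Manna and D. Mukherjee, \emph{Internal stabilization of a class of parabolic integro-differential equations: application to viscoelastic fluids}, arXiv:1706.05041 (2017).
\bibitem{FMS} E. Fern\'andez-Cara, J. L. F. Machado and D. A. Souza, \emph{Non null controllability of Stokes equations with memory}, arXiv:1811.06573 (2018).
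\bibitem{Glo} J. Globevnik, \emph{Schwarz's lemma for the spectral radius}, Rev. Roumaine Math. Pures Appl. \textbf{19} (1974), 1009--1012.
\bibitem{GK} I. C. Gohberg and M. G. Krein, \emph{Theory and Applications of Volterra Operators in Hilbert Space}, Transl. Math. Monogr. \textbf{24}, Amer. Math. Soc., 1970.
\bibitem{KMR} A. Khan, S. Mahajan and S. S. Rodrigues, \emph{Dynamic output-based feedback stabilizability for linear parabolic equations with memory}, arXiv:2504.20235 (2025).
\bibitem{KT} P. P. Khargonekar and A. Tannenbaum, \emph{Non-Euclidean metrics and the robust stabilization of systems with parameter uncertainty}, IEEE Trans. Automat. Control \textbf{30} (1985), 1005--1013.
\bibitem{MMR} D. Maity, D. Mitra and M. Renardy, \emph{Lack of null controllability of viscoelastic flows}, ESAIM Control Optim. Calc. Var. \textbf{25} (2019), Paper 60.
\bibitem{Mun} I. Munteanu, \emph{Boundary stabilization of the Navier--Stokes equation with fading memory}, Internat. J. Control \textbf{88} (2015), 531--542.
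\bibitem{SHW} A. Shakouri, M. Heidema and H. J. van Waarde, \emph{Robust stabilization of discrete-time linear systems requires nonlinear dynamic feedback}, arXiv:2608.19010 (2026).
\bibitem{SN} B. P. K. Sistla and V. Natarajan, \emph{LQR based stabilization of an 1D heat equation with advection and memory effects}, arXiv:2606.18761 (2026).
\bibitem{Tan} A. Tannenbaum, \emph{Feedback stabilization of linear dynamical plants with uncertainty in the gain factor}, Internat. J. Control \textbf{32} (1980), 1--16.
\bibitem{TBR} L. Thevenet, J.-M. Buchot and J.-P. Raymond, \emph{Nonlinear feedback stabilization of a two-dimensional Burgers equation}, ESAIM Control Optim. Calc. Var. \textbf{16} (2010), 929--955.
\bibitem{Ves} E. Vesentini, \emph{On the subharmonicity of the spectral radius}, Boll. Un. Mat. Ital. (4) \textbf{1} (1968), 427--429.
\bibitem{XXZ} S. Xiang, Y. Xiao and C. Zhang, \emph{Quantitative rapid stabilization for parabolic equations via the linear quadratic theory}, arXiv:2606.09063 (2026).
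\bibitem{YJB} D. C. Youla, H. A. Jabr and J. J. Bongiorno, \emph{Modern Wiener--Hopf design of optimal controllers, Part II: The multivariable case}, IEEE Trans. Automat. Control \textbf{21} (1976), 319--338.
\end{thebibliography}

\end{document}
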